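# Global Convergence of Mixture Variational Inference via Incompressible Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference (VI) with mixtures can be carried out by a preconditioned Wasserstein gradient flow over the parameters of the components. The known guarantees for this flow give descent but do not identify the limit. We show that with Poisson-kernel components, which are Cauchy distributions in dimension one, and a preconditioner of natural-gradient type, the flow is incompressible and converges to the posterior. For every Lipschitz log-density on the sphere, and every initial mixing distribution with a bounded, compactly supported density, the Kullback–Leibler error at time $t$ is $O((\log\log t)^8/(\log t)^2)$. The exponent $2$ is optimal. For the discrete algorithm with $K$ equally weighted components, the same bound holds with $\min(t,K)$ in place of $t$, at all iterations simultaneously. No log-concavity, reweighting, injected noise, or assumption that the trajectory converges is needed. A change of variables followed by an accept–reject step extends the result to posteriors on $\mathbb R^d$, including those of ReLU Bayesian neural networks.

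## 1 Introduction

Bayesian inference calls for approximating a posterior whose density is known only up to a constant. Variational inference (VI) does this by minimizing the Kullback–Leibler (KL) divergence over a tractable family. For a multimodal posterior, the usual family consists of mixtures, whose components are moved by gradient or natural-gradient descent. The objective is not convex in the component parameters, and the mixture can collapse onto some of the modes (Soletskyi et al., 2024).

Nguyen, Sakurai and Mamitsuka (2025) describe these algorithms as a single preconditioned Wasserstein gradient flow of a mixing distribution over the variational parameter space. The component family and the preconditioner are left to the user. Their analysis concerns descent and the size of the gradient, and they point out that it does not give global optimality. This leaves a basic question: can the family and the preconditioner be chosen so that moving the components is enough to find the posterior?

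We show that they can. If the component density is a harmonic function of its parameter, then so is the first variation of the objective, whatever the target. The gradient flow then preserves a volume on the parameter space. It decreases the objective but cannot squeeze the components together. Our contributions are as follows.

First, we prove *global convergence from every bounded, compactly supported initial density*, at rate $(\log t)^{-2+o(1)}$. The initial components may all sit in one mode. We also prove a *matching lower bound*.

Second, we prove the same rate for the *finite-particle, discrete-time algorithm*, in terms of the smaller of the elapsed time and the number of components. The bound concerns the current iterate and holds for all times. To our knowledge, this is the first guarantee that fixed-weight mixture VI reaches a general multimodal posterior from such a general initialization.

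## 2 Related Work

We recall the optimization problem, review what is known about its global convergence, and describe earlier uses of harmonic functions.

### 2.1 Gradient-based Optimization for Mixture VI

Let $\pi\propto e^{-f}$ be the target, and let $k_\lambda=q(\cdot|\lambda)$, $\lambda\in\Omega$, be the components. A mixing distribution $\rho$ gives the density $q_\rho=\int k_\lambda\,d\rho(\lambda)$. Up to a constant, the negated evidence lower bound is
$$\mathcal L(\rho)=\mathrm{KL}(q_\rho\|\pi).\tag{1}$$
Up to a constant, its first variation is
$$h_\rho(\lambda)=\int k_\lambda(z)\,g_\rho(z)\,dz,\qquad g_\rho=\log(q_\rho/\pi).\tag{2}$$
Nguyen et al. (2025) move each component by
$$\lambda\leftarrow\lambda-\eta\,\mathbf C(\lambda)\nabla h_\rho(\lambda),\tag{3}$$
where $\mathbf C$ is positive definite, and optionally update the weights by mirror descent. The update does not involve the normalizing constant of $\pi$. With one component it recovers black-box VI (Ranganath et al., 2014) or natural-gradient VI.

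Related mixture algorithms are due to Lin et al. (2019), Lambert et al. (2022) and Petit-Talamon et al. (2025). For Gaussian components of fixed variance, Huix et al. (2024) prove a descent lemma and bound the error of the best mixture. These results do not show that the mixture iterates approach $\pi$.

### 2.2 Global Convergence on Probability Distribution Space

The optimality theorem of Chizat and Bach (2018) and its extension by Petit et al. (2026) use a homogeneous parameter, such as a trainable weight, and assume that the flow converges. For maximum likelihood in Gaussian location mixtures, Wang et al. (2026) remove the convergence assumption from a theorem of Yan et al. (2024). Their optimality result needs reweighting and full initial support. They also show that, without reweighting, it can fail from a smooth positive density.

Lin and Rigollet (2026) prove global convergence of pure transport for a class of interaction energies minimized by the uniform measure. As we do, they use a second Lyapunov functional, which in their case is the entropy. In our setting the target is general, the weights are fixed, and the initial support may be arbitrarily small.

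### 2.3 Harmonic Potentials and Poisson Kernels

Harmonic potentials have been used to exclude local minima by Panigrahy et al. (2017) and, for the Coulomb discrepancy, by Boufadène and Vialard (2023). Poisson flow generative models (Xu et al., 2022) transport samples along a divergence-free field in one extra dimension. Those works build harmonicity into a potential or a loss. We keep the KL loss and obtain harmonicity from the variational family.

The link between Cauchy distributions and harmonic functions is classical (McCullagh, 1996). Golzy and Markatou (2020) use Poisson-kernel mixtures for clustering and show how to sample the components. Our proofs use three known tools: balayage, propagation of smallness (see Logunov and Malinnikova, 2018), and the logarithmic mean as it appears in entropy flows of jump processes (Erbar, 2014). We prove the versions that we need.

## 3 Proposed Methods

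### 3.1 Incompressible Gradient Flows over Variational Parameter Space

Let $d\ge1$ and $p=d+1$. The latent space is the unit sphere $\mathbb S\subset\mathbb R^p$, and $dz$ is its uniform probability measure. Section 4 treats $\mathbb R^d$. The parameter space $\Omega$ is the open unit ball of $\mathbb R^p$. We choose
$$k_\lambda(z)=\frac{s(\lambda)}{|z-\lambda|^{p}},\qquad \mathbf C(\lambda)=s(\lambda)^2\,\mathbf I,\qquad s(\lambda)=1-|\lambda|^2.\tag{4}$$
The component $k_\lambda$ has mean $\lambda$ and total variance $s(\lambda)$, so components near the boundary are narrow. The gradient flow is
$$\dot\lambda_t=-s(\lambda_t)^2\,\nabla h_{\rho_t}(\lambda_t),\qquad \rho_t=\text{law of }\lambda_t.\tag{5}$$

We use two assumptions.

**(A1)** The function $f:\mathbb S\to\mathbb R$ is $L$-Lipschitz for the Euclidean distance.

**(A2)** The distribution $\rho_0$ is supported in $\{s\ge s_0\}$ for some $s_0>0$, and has a Lebesgue density bounded by $B_0$.

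Assumption (A1) gives $e^{-2L}\le\pi\le e^{2L}$. Some condition like (A2) is necessary, since a point mass remains a point mass. Unless stated otherwise, positive constants $c,C$ depend only on $d,L,s_0,B_0$ and may change from line to line.

We call a probability measure *admissible* if it has compact support in $\Omega$. Define
$$D(\rho)=\int s^2|\nabla h_\rho|^2\,d\rho,\qquad d\nu=s^{-2}\,d\lambda.$$

**Proposition 1.** *(Incompressibility.) Assume (A1), and let $\rho_0$ be admissible. Then (5) has a unique solution for all $t\ge0$, each $\rho_t$ is admissible, and*
$$\frac{d}{dt}\mathcal L(\rho_t)=-D(\rho_t).$$
*The flow maps preserve $\nu$. In particular, (A2) implies $\rho_t\le B_0\nu$ for all $t$.*

The proof is in Appendix B.

**Remark 1.** When $d=1$, stereographic projection turns (4) into the Cauchy location–scale family, and the Fisher information matrix is $2s^{-2}\mathbf I$. Thus (5) is the natural-gradient flow NGFlowVI of Nguyen et al., up to a factor $2$ in time, and $\nu$ is the Jeffreys prior.

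**Remark 2.** No preconditioner gives Gaussian components this property. Suppose that the flow preserves a smooth positive density $w(\lambda)$ for every target. Perturbing $f$ by test functions shows that $\operatorname{div}_\lambda(w\mathbf C\nabla_\lambda k_\lambda(z))=0$ for all $z$. For an exponential family with sufficient statistic $S(z)$, the left side divided by $k_\lambda$ is $wS^\top\mathbf CS$ plus an affine function of $S$. This cannot vanish identically when $S$ is unbounded.

### 3.2 Global Convergence and Its Optimal Rate

For $\tau\ge16$, write
$$\varepsilon(\tau)=\frac{(\log\log\tau)^8}{(\log\tau)^2}.$$

**Theorem 2.** *(Global convergence.) Under (A1) and (A2), the flow (5) satisfies*
$$\mathrm{KL}(q_{\rho_t}\|\pi)\le C\,\varepsilon(t)\qquad\text{for all }t\ge16.$$

The proof is in Appendix E. The logarithmic rate is a property of the dynamics, because wide components respond exponentially weakly to fine detail in the target.

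**Theorem 3.** *(Lower bound.) Let $\rho_0$ be any probability measure supported in $\{s\ge s_0\}$, and let $L_0$ be the Lipschitz constant of $\log q_{\rho_0}$. There is $c=c(d,s_0)>0$ such that, for each $t\ge16$, some $(L_0+1)$-Lipschitz $f$ gives*
$$\mathrm{KL}(q_{\rho_t}\|\pi)\ge c\,(\log t)^{-2}.$$

The proof is in Appendix F. Note that $L_0=0$ when $\rho_0$ is rotation invariant. The two theorems determine the worst-case rate.

**Corollary.** *If $\rho_0$ satisfies (A2) and $L\ge L_0+1$, then the supremum of $\mathrm{KL}(q_{\rho_t}\|\pi)$ over all $L$-Lipschitz $f$ is $(\log t)^{-2+o(1)}$.*

### 3.3 Particle Approximation of the Flow

Draw $\lambda_{1,0},\dots,\lambda_{K,0}$ independently from $\rho_0$. Apply (3) with equal weights:
$$\lambda_{i,n+1}=\lambda_{i,n}-\eta\,s(\lambda_{i,n})^2\,\nabla h_{\hat\rho_n}(\lambda_{i,n}),\qquad \hat\rho_n=\frac1K\sum_{i=1}^K\delta_{\lambda_{i,n}}.\tag{6}$$

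**Theorem 4.** *(Discrete-time dynamics.) Assume (A1) and (A2). Fix $\beta\in(0,1)$ and take $\eta=K^{-\beta}$. There are $K_0$ and $C$, depending only on $d,L,s_0,B_0,\beta$, such that the following holds for $K\ge K_0$. The iterates (6) stay in $\Omega$, and $\mathcal L(\hat\rho_n)$ is nonincreasing. With probability at least $1-e^{-\sqrt K}$,*
$$\mathrm{KL}(q_{\hat\rho_n}\|\pi)\le C\,\varepsilon\big(\min\{K,\eta n\}\big)\qquad\text{for all }n\ge16/\eta.$$

The proof is in Appendix G. It does not compare the particles with the flow (5), whose stability estimates grow exponentially in time. It shows directly that the particles remain spread out for a time polynomial in $K$.

### 3.4 From Approximate Stationarity to Optimality

The flow could fail in two ways. The components could gather on the critical set of $h_\rho$, or they could become narrow and freeze, since $\mathbf C$ vanishes at the boundary. Incompressibility prevents the first. For the second we use another Lyapunov functional.

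Fix a $C$-Lipschitz function $\Phi:\overline\Omega\to[e^{-2L},e^{2L}]$ that equals $1/\pi$ on $\mathbb S$. Such a function is obtained by Lipschitz extension and truncation. Put
$$V(\rho)=\int\frac{\Phi}{s}\,d\rho,\qquad A(\rho)=\int\Phi(\lambda)\,\lambda\cdot\nabla h_\rho(\lambda)\,d\rho(\lambda).$$
Along (5) we have $\frac d{dt}s^{-1}=-2\lambda\cdot\nabla h_{\rho_t}$ and $|\frac d{dt}\Phi|\le Cs^2|\nabla h_{\rho_t}|$. Hence, for almost every $t$,
$$\frac d{dt}V(\rho_t)\le-2A(\rho_t)+C\sqrt{D(\rho_t)}.\tag{7}$$
Since $V\ge0$, the quantity $A$ cannot stay large.

To see what $A$ controls, write $w_{xy}=w(x)-w(y)$ for a function $w$ on $\mathbb S$, and define
$$\mathcal E(v,w)=\iint\frac{v_{xy}\,w_{xy}}{|x-y|^{p}}\,dx\,dy,\qquad I(\rho)=\mathcal E(q_\rho/\pi,\,g_\rho).$$
The integrand of $I$ is nonnegative. This functional is a nonlocal Fisher information of $q_\rho$ relative to $\pi$. We measure the width of the components that contribute at $z$ by
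$$m_\rho(z)=\frac1{q_\rho(z)}\int|z-\lambda|^{1/2}k_\lambda(z)\,d\rho(\lambda)\in(0,\sqrt2\,].$$

**Proposition 5.** *Assume (A1), and let $\Theta(m)=m^2\log^2(4/m)$. Every admissible $\rho$ satisfies*
$$\tfrac12I(\rho)\le A(\rho)+C\int q_\rho\,\Theta(m_\rho)\,dz.\tag{8}$$
*In particular, $\frac12I(\rho)\le A(\rho)+C$.*

The proof is in Appendix C. It shows that a mixture of narrow components with a large error has $A>0$, so that $V$ must decrease.

The next statement does not involve time. For large $T$, put $\sigma_T=(\log T)^{-6}$. Let $\mathcal Q_T$ be the set of cubes $T^{-1}(j+[0,1)^p)$, $j\in\mathbb Z^p$, that meet $\{s\ge\sigma_T\}$. We call $\rho$ *$T$-spread* if there is a measure $\tilde\rho\le\rho$ of mass at least $1-1/T$ such that
$$\tilde\rho(Q)\le\sigma_T^{-3}|Q|\qquad\text{for all }Q\in\mathcal Q_T,$$
where $|Q|$ denotes Lebesgue measure.

**Proposition 6.** *Assume (A1), and let $B>0$. There are $T_0$ and $C$, depending only on $d,L,B$, such that the following holds for $T\ge T_0$. If $\rho$ is admissible and $T$-spread, and*
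$$A(\rho)+\sqrt T\,D(\rho)\le B/\sqrt T,\tag{9}$$
*then $\mathcal L(\rho)\le C\varepsilon(T)$.*

The proof is in Appendix D. Theorems 2 and 4 follow by finding one time at which these hypotheses hold.

## 4 Application to Bayesian Neural Networks

Let $\pi_0\propto e^{-U}$ be a posterior on $\mathbb R^d$. Assume that $U$ is locally Lipschitz and that
$$(1+|x|)^{2d+2}\,(1+|\nabla U(x)|)\,e^{-U(x)}$$
is essentially bounded. This holds for a ReLU network with a Gaussian prior and a Gaussian or logistic likelihood.

Identify $\mathbb R^d\cup\{\infty\}$ with $\mathbb S$ by stereographic projection. The uniform measure becomes a multiple of $(1+|x|^2)^{-d}dx$. Thus $\pi_0$ has spherical density proportional to $w=(1+|x|^2)^de^{-U}$. Run (5) or (6) on the target $\pi\propto1+w$. Given the resulting mixture $q$, draw from $q$ and accept with probability $a=w/(1+w)$. The accepted samples have density $q^{\rm acc}=aq/\int aq$.

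**Corollary.** *The upper bounds of Theorems 2 and 4 hold for $\mathrm{KL}(q^{\rm acc}\|\pi_0)$ once the argument of $\varepsilon$ is large enough. The acceptance probability is then bounded away from zero. The constants also depend on $U$.*

*Proof.* The spherical gradient of $w$ has norm $\frac12(1+|x|^2)|\nabla_xw|$, which is bounded, and $w\to0$ at infinity. Hence $f=-\log(1+w)$ satisfies (A1). Under $\pi$, accepted samples have law $\pi_0$. The chain rule for KL, applied to the sample and the acceptance indicator, gives
$$\Big(\int aq\Big)\,\mathrm{KL}(q^{\rm acc}\|\pi_0)\le\mathrm{KL}(q\|\pi).$$
By Pinsker's inequality, $\int aq\ge\frac12\int a\pi>0$ once $\mathrm{KL}(q\|\pi)$ is small. ∎

## 5 Conclusions

With Poisson-kernel components, the preconditioned Wasserstein gradient flow over variational parameters is incompressible and converges to the posterior. We determined its worst-case rate up to factors of $\log\log t$, and proved a corresponding guarantee for the particle algorithm.

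The results have limits. They assume exact gradients, and their constants deteriorate with the dimension and the Lipschitz constant. They establish consistency and do not give a polynomial-time method. We do not know whether the dependence on $K$ is optimal. Finally, Remark 2 shows that our argument does not apply to Gaussian components. It does not show that Gaussian mixtures fail to converge.

# Appendix

When $\rho$ is fixed, we omit it from $q,g,h,m,I,A,D$ and put $u=q/\pi=e^g$. For admissible $\rho$, the functions $q,u,g$ are Lipschitz on $\mathbb S$.

## A Background on the Poisson Kernel

The kernel $k_\lambda(z)$ is a probability density in $z$ and is harmonic in $\lambda$. A function that is harmonic in $\Omega$ and continuous on $\overline\Omega$ is the Poisson integral of its boundary values (Axler et al., 2001).

For $x\in\mathbb R^p$ and $r>0$, the set $\{z\in\mathbb S:|z-x|\le r\}$ has measure at most $Cr^d$. We estimate integrals of functions of $|z-x|$ by applying this bound to dyadic shells. Since $|z-\lambda|\ge s(\lambda)/2$, we have, for $i=1,2$,
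$$2^{-p}s\le k_\lambda\le2^ps^{-d},\qquad\|\nabla_\lambda^ik_\lambda\|\le Cs^{-i}k_\lambda,\tag{10}$$
$$\int_{|z-\lambda|>r}k_\lambda\,dz\le\frac{Cs}r,\qquad\int|z-\lambda|^{1/2}k_\lambda\,dz\le Cs^{1/2}.\tag{11}$$
If $H$ is the Poisson integral of $w$, then (10) gives
$$s^i\|\nabla^iH(\lambda)\|\le C\inf_{a\in\mathbb R}\int|w-a|\,k_\lambda\,dz\le Cs^{-d}\|w\|_1.\tag{12}$$
Moreover, $H=\sum_{j\ge0}H_j$ in $\Omega$. Here $H_j$ is the homogeneous harmonic polynomial of degree $j$ obtained by projecting $w$, and
$$\sup_{\mathbb S}|H_j|\le C(1+j)^{d-1}\|w\|_1\tag{13}$$
(Axler et al., 2001, Chapter 5).

We also need the Möbius involution $M_\mu$ of $\overline\Omega$ that exchanges $0$ and $\mu\in\Omega$ (Ahlfors, 1981). Let
$$[x,\mu]^2=1-2x\cdot\mu+|x|^2|\mu|^2.$$
The function $[\cdot,\mu]$ is 1-Lipschitz, and $1-|x||\mu|\le[x,\mu]\le2$. The conformal factor of $M_\mu$ is $J_\mu(x)=s(\mu)/[x,\mu]^2$, and
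$$s(M_\mu x)=J_\mu(x)s(x),\qquad|M_\mu x-M_\mu y|^2=J_\mu(x)J_\mu(y)|x-y|^2,\qquad\frac{s(\mu)}4\le J_\mu\le\frac4{s(\mu)}.\tag{14}$$
If $H$ is harmonic, so is its Kelvin transform $J_\mu^{(d-1)/2}\,H\circ M_\mu$. We write
$$\psi(\lambda,\mu)=\frac{s(\lambda)s(\mu)}{[\lambda,\mu]^2}=s(M_\mu\lambda)=s(M_\lambda\mu).$$

## B Proof of Proposition 1

Regard (5) as an equation for the flow map $X_t\in C(\operatorname{supp}\rho_0;\Omega)$, with $\rho_t=(X_t)_\#\rho_0$. Its right side is locally Lipschitz in the supremum norm, so a unique local solution exists.

Let $y(t)$ be the maximum of $\log(e/s)$ on the support of $\rho_t$. By (10), $\|g_{\rho_t}\|_\infty\le Cy(t)$. By (12), every trajectory satisfies
$$\Big|\frac d{dt}\log s\Big|\le2s|\nabla h_{\rho_t}|\le Cy(t).$$
Gronwall's inequality bounds $y$ on bounded intervals, so the solution is global. The same estimate shows that the flow maps extend to diffeomorphisms of $\Omega$.

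Differentiating (1) gives
$$\frac d{dt}\mathcal L(\rho_t)=\int\nabla h_{\rho_t}\cdot\dot\lambda\,d\rho_t=-D(\rho_t).$$
Finally, $\operatorname{div}(s^{-2}\cdot s^2\nabla h_{\rho_t})=\Delta h_{\rho_t}=0$. Liouville's theorem shows that $\nu$ is invariant. Under (A2) we have $\rho_0\le B_0\nu$, so this bound persists. ∎

## C Proof of Proposition 5

**Lemma 7.** *Let $\rho$ be admissible. Then:*

*(a) $\lambda\cdot\nabla h(\lambda)=\mathcal E(k_\lambda,g)$ for every $\lambda\in\Omega$.*

*(b) $\mathcal L(\rho)\le CI$ and $\|g\|_1\le C(1+I)$.*

*(c) For $\frac12\le r<1$, we have $\mathcal L(\rho)\le C(1-r)I+C\sup_{|\mu|\le r}|\nabla h(\mu)|$.*

*Proof.* For $x,y\in\mathbb S$, the kernel
$$k_{rx}(y)=\frac{1-r^2}{((1-r)^2+r|x-y|^2)^{p/2}}$$
is symmetric in $x,y$. It is at most $2(1-r)r^{-p/2}|x-y|^{-p}$. By symmetry, every bounded $w$ satisfies
$$\int w(x)\big(g(x)-h(rx)\big)\,dx=\frac12\iint w_{xy}\,g_{xy}\,k_{rx}(y)\,dx\,dy.\tag{15}$$
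For $w=k_\lambda$, the left side is $h(\lambda)-h(r\lambda)$. Divide by $1-r$ and let $r\to1$. Dominated convergence applies because $|x-y|^{2-p}$ is integrable. This proves (a).

Next,
$$\mathcal L(\rho)\le\mathrm{KL}(q\|\pi)+\mathrm{KL}(\pi\|q)=\int\pi\,(u-1)g=\frac12\iint u_{xy}\,g_{xy}\,\pi(x)\pi(y)\le C\iint u_{xy}\,g_{xy}.$$
The last integral is at most $CI$. Together with $|g|\le1+2(e^g-1)g$, this proves (b).

The last integral also equals $2\int u\,(g-h(0))$. Split $g(x)-h(0)$ into $g(x)-h(rx)$ and $h(rx)-h(0)$. By (15) with $w=u$, the first part contributes at most $C(1-r)I$. Since $\|u\|_1\le C$, the second contributes at most $C\sup_{|\mu|\le r}|\nabla h|$. This proves (c). ∎

*Proof of Proposition 5.* Put
$$R_\lambda(z)=(\Phi(z)-\Phi(\lambda))\,k_\lambda(z),\qquad R=\int R_\lambda\,d\rho.$$
Since $\Phi=1/\pi$ on $\mathbb S$, Lemma 7(a) gives $I-A=\mathcal E(R,g)$.

The logarithmic mean $\operatorname{lm}(a,b)=(a-b)/\log(a/b)$ is increasing in each argument and homogeneous of degree one. Put $W=\operatorname{lm}(q(x),q(y))$ and $t=|x-y|$. Then $Wg_{xy}^2\le e^{2L}u_{xy}g_{xy}$. Young's inequality therefore gives
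$$I-A\le\frac12I+C\iint\frac{R_{xy}^2}{W\,t^p}\,dx\,dy.\tag{16}$$

We first bound $R_{xy}$. Suppose that $|x-\lambda|\le|y-\lambda|$. Then $t\le2|y-\lambda|$, and
$$0\le k_\lambda(x)-k_\lambda(y)\le k_\lambda(x)\min\{1,\,pt/|x-\lambda|\}.$$
Also,
$$(R_\lambda)_{xy}=(\Phi(x)-\Phi(\lambda))\,(k_\lambda)_{xy}+\Phi_{xy}\,k_\lambda(y).$$
It follows that
$$|(R_\lambda)_{xy}|\le C\min\{t,|x-\lambda|\}\,k_\lambda(x)+C\min\{t,|y-\lambda|\}\,k_\lambda(y).$$
This bound is symmetric in $x,y$, so it holds for all pairs. Integrating in $\lambda$ gives
$$|R_{xy}|\le Ct\,\big(q(x)b(x,t)+q(y)b(y,t)\big),$$
where
$$b(x,t)=\frac1{q(x)}\int\min\Big\{1,\frac{|x-\lambda|}t\Big\}k_\lambda(x)\,d\rho(\lambda)\le\min\Big\{1,\frac{m(x)}{\sqrt t}\Big\}.$$

We next bound $W$ from below. The triangle inequality gives
$$\frac{k_\lambda(y)}{k_\lambda(x)}\ge\Big(\frac12\min\Big\{1,\frac{|x-\lambda|}t\Big\}\Big)^p.$$
By Jensen's inequality, $q(y)\ge q(x)(b(x,t)/2)^p$. Hence $W\ge c\,q(x)/\log(e/b(x,t))$. The same bound holds with $x$ and $y$ exchanged.

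The integral in (16) is therefore at most
$$C\int q(x)\int b(x,t)^2\log\frac e{b(x,t)}\;t^{1-d}\,dy\,dx.$$
The function $b^2\log(e/b)$ is increasing on $(0,1]$. Write $m=m(x)$. The region $t\le m^2$ contributes at most $Cm^2$ to the inner integral. The region $t>m^2$ contributes at most
$$m^2\log(4/m)\int_{t>m^2}t^{-d}\,dy\le C\,\Theta(m).$$
This proves (8). The last assertion holds because $\Theta$ is bounded on $(0,\sqrt2\,]$. ∎

## D Proof of Proposition 6

We need two lemmas. The first propagates smallness from a set of positive measure to the origin.

**Lemma 8.** *Let $H$ be harmonic in $\Omega$, and let $0<\epsilon\le\frac12$ and $0<\delta\le1\le B_1$. Suppose that $|H|\le B_1$ on $\{|x|\le1-\epsilon/4\}$. Suppose also that $|H|\le\delta$ on a Borel set $E\subset\{|x|\le1-\epsilon\}$ with $|E|>0$. Then*
$$|H(0)|\le CB_1\epsilon^{-d}\,\delta^{\,c\epsilon/\log(C/|E|)},$$
*where $c,C$ depend only on $d$.*

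*Proof.* By polar coordinates, some ray $\mathbb R_+\omega$ with $\omega\in\mathbb S$ meets $E$ in a set of length at least $c|E|$. Expand $H=\sum H_j$. Applying (13) on the ball of radius $1-\epsilon/4$ gives
$$|H_j(\omega)|\le CB_1(1+j)^{d-1}(1-\epsilon/4)^{-j}.$$
Hence $F(\zeta)=\sum_jH_j(\omega)(1-\epsilon/2)^j\zeta^j$ is holomorphic near the closed unit disc. On that disc, $|F|\le B_2:=CB_1\epsilon^{-d}$, and we may assume $B_2\ge1$. Moreover, $|F|\le\delta$ on a compact set $X\subset[0,1-\epsilon/2]$ of length $l\ge c|E|$.

Consider the Green potential
$$P(\zeta)=\frac1l\int_X\log\Big|\frac{1-x\zeta}{\zeta-x}\Big|\,dx.$$
It is continuous on the closed disc, harmonic off $X$, and zero on the unit circle. It satisfies $P(0)\ge\epsilon/2$ and
$$P\le\log2+\frac1l\int_{-l/2}^{l/2}\log\frac1{|x|}\,dx=\log\frac{4e}l=:P_*.$$
The function $\log|F/B_2|+(P/P_*)\log(1/\delta)$ is subharmonic off $X$. It is nonpositive on $X$ and on the circle. By the maximum principle it is nonpositive at $0$, which is the claim. ∎

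The second lemma replaces one component by a mixture of other components without changing its density.

**Lemma 9.** *Let $\lambda\in\Omega$ and $0<\chi\le\frac12$. There is a probability measure $\omega_\lambda$ on $\{\mu:\psi(\lambda,\mu)=\chi\}$, depending measurably on $\lambda$, such that $\int k_\mu\,d\omega_\lambda(\mu)=k_\lambda$ and*
$$\int|z-\mu|^{1/2}k_\mu(z)\,d\omega_\lambda(\mu)\le C\,\frac{\sqrt{\chi\,s(\lambda)}}{|z-\lambda|^{d}}\qquad(z\in\mathbb S).$$

*Proof.* Write $M=M_\lambda$, $J=J_\lambda$ and $r=\sqrt{1-\chi}$. Let $\omega_\lambda$ be the image of the measure $(J(rx)/J(0))^{(d-1)/2}dx$ on $\mathbb S$ under $x\mapsto\mu=M(rx)$.

Put $z=My$. By (14),
$$k_{M\xi}(z)=J(\xi)^{-(d-1)/2}J(y)^{-p/2}k_\xi(y).$$
Comparing $\xi=rx$ with $\xi=0$ gives
$$k_\mu(z)\,d\omega_\lambda(\mu)=k_\lambda(z)\,k_{ry}(x)\,dx.$$
Integration in $x$ proves the mixture identity. Integration in $z$ then shows that $\omega_\lambda$ has mass one.

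Let $a=|y-\lambda|$. Since $[rx,\lambda]=|x-r\lambda|$ and $|y-rx|=|x-ry|$, (14) gives
$$|z-\mu|=J(y)\,\frac{a\,|x-ry|}{|x-r\lambda|}.$$
Since $M$ is an involution, $J(y)=1/J(z)=|z-\lambda|^2/s(\lambda)$. Thus $k_\lambda(z)J(y)^{1/2}=s(\lambda)^{1/2}|z-\lambda|^{-d}$. It remains to show that
$$\int\Big(\frac{a\,|x-ry|}{|x-r\lambda|}\Big)^{1/2}k_{ry}(x)\,dx\le C\sqrt\chi.$$

On the region $|x-r\lambda|\ge a/2$, this follows from (11), because $s(ry)=\chi$.

On the remaining region, $a/5\le|x-ry|\le3a/2$, because $|ry-r\lambda|=ra$ and $r\ge1/\sqrt2$. Its contribution is at most
$$C\chi a^{-d}\int_{|x-r\lambda|<a/2}|x-r\lambda|^{-1/2}\,dx\le C\chi a^{-1/2}.$$
If this region is nonempty, then $3a/2\ge|x-ry|\ge\chi/2$. Its contribution is therefore at most $C\sqrt\chi$. ∎

*Proof of Proposition 6.* Put
$$\Lambda=\log T,\qquad\ell=\log\Lambda,\qquad\sigma=\Lambda^{-6},\qquad\chi=\kappa\ell^2/\Lambda.$$
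The constant $\kappa\ge1$ is chosen in Step 2. We take $T$ sufficiently large throughout.

By Proposition 5, $A\ge\frac12I-C$. Thus (9) gives $I\le C$, $A\le BT^{-1/2}$ and $D\le CT^{-1/2}$. Lemma 7(b) and (12) then give
$$\|\nabla^ih\|\le Cs^{-d-i},\qquad i=1,2.\tag{17}$$

**Step 1: Active components.** Let $\tilde\rho$ be as in the definition of a $T$-spread measure. Write $\mathbb B(\lambda,r)$ for an open Euclidean ball, and define
$$\mathcal C=\{s\ge\sigma,\ s|\nabla h|\le T^{-1/8}\},\qquad\mathcal A=\{\lambda\in\mathcal C:\ \tilde\rho(\mathcal C\cap\mathbb B(\lambda,\sigma/8))\ge\sigma^{p+1}\}.$$
We call the points of $\mathcal A$ active.

Markov's inequality gives $\rho(\{s\ge\sigma\}\setminus\mathcal C)\le CT^{-1/4}$. Cover $\Omega$ by $C\sigma^{-p}$ sets of diameter less than $\sigma/8$. If one of them meets $\mathcal C\setminus\mathcal A$, its intersection with $\mathcal C$ has $\tilde\rho$-mass less than $\sigma^{p+1}$. Hence
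$$\rho(\{s\ge\sigma\}\setminus\mathcal A)\le CT^{-1/4}+T^{-1}+C\sigma\le C\sigma.\tag{18}$$

**Step 2: The gradient is small far around an active component.** We claim that
$$\lambda\in\mathcal A,\quad\psi(\lambda,\mu)\ge\chi\quad\Longrightarrow\quad|\nabla h(\mu)|\le\Lambda^{-3}.\tag{19}$$

Let $E$ be the union of the cubes of $\mathcal Q_T$ that meet $\mathcal C\cap\mathbb B(\lambda,\sigma/8)$. Since $\rho$ is $T$-spread, $|E|\ge\sigma^{p+4}$. Also $E\subset\mathbb B(\lambda,\sigma/4)$, where $s\ge s(\lambda)/2$. By (17), on $E$ we have
$$|\nabla h|\le T^{-1/8}\sigma^{-1}+CT^{-1}\sigma^{-d-2}\le T^{-1/9}.$$

The bound $[\lambda,\mu]\ge s(\lambda)/2$ has two consequences. First, $s(\mu)\ge\chi s(\lambda)/4\ge\Lambda^{-7}$. Second, every $\lambda'\in E$ satisfies $[\lambda',\mu]\le\frac32[\lambda,\mu]$, and hence $\psi(\lambda',\mu)\ge\chi/5$. Using (14), we conclude that
$$E':=M_\mu E\subset\{|x|\le1-\chi/10\},\qquad|E'|\ge\Lambda^{-C}.$$

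For each coordinate $i$, the function $H=J_\mu^{(d-1)/2}\,(\partial_ih)\circ M_\mu$ is harmonic. By (14) and (17), it is bounded by $\Lambda^C$ on $\{|x|\le1-\chi/40\}$. It is bounded by $\Lambda^CT^{-1/9}\le T^{-1/10}$ on $E'$. The exponents $C$ here do not depend on $\kappa$, since we used only $\chi\ge10/\Lambda$.

Apply Lemma 8 with $\epsilon=\chi/10$. Since $H(0)=s(\mu)^{(d-1)/2}\partial_ih(\mu)$, we obtain
$$|\nabla h(\mu)|\le\Lambda^C\exp(-c\chi\Lambda/\ell)=\Lambda^{C-c\kappa}.$$
Fixing $\kappa$ large enough proves (19).

**Step 3: A bound on $I$.** Let $\bar s=\sup_{\mathcal A}s$, with $\bar s=\sigma$ if $\mathcal A$ is empty. Using Lemma 9, define
$$\rho'=\rho|_{\Omega\setminus\mathcal A}+\int_{\mathcal A}\omega_\lambda\,d\rho(\lambda).$$
This measure is admissible and has the same $q,g,h,I$ as $\rho$. By (19), $|\nabla h|\le\Lambda^{-3}$ on $\mathcal A$ and on the support of $\omega_\lambda$ for each $\lambda\in\mathcal A$. Consequently,
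$$A(\rho')\le A(\rho)+C\Lambda^{-3}\le C\Lambda^{-3}.\tag{20}$$

Write $m_{\rho'}=m_1+m_2$, according to the two parts of $\rho'$. By (11) and (18),
$$\int q\,m_1\,dz\le C\int_{\Omega\setminus\mathcal A}s^{1/2}\,d\rho\le C\sqrt\sigma=C\Lambda^{-3}.\tag{21}$$

To bound $m_2$, fix $\lambda\in\mathcal A$. By (11), the set $\{y:|y-\lambda|\le Cs(\lambda)\}$ has $k_\lambda$-mass at least $\frac12$. On this set, $\sigma+|z-y|\le C|z-\lambda|$. Hence
$$|z-\lambda|^{-d}\le C\int\frac{k_\lambda(y)\,dy}{(\sigma+|z-y|)^d}.$$
Lemma 9 now gives
$$q(z)\,m_2(z)\le C\sqrt{\chi\bar s}\int\frac{u(y)\,dy}{(\sigma+|z-y|)^d}.$$
We have
$$u(y)\le2u(z)+2\big(\sqrt{u(y)}-\sqrt{u(z)}\big)^2\le2u(z)+u_{zy}\,g_{zy}.$$
Also $\int(\sigma+|z-y|)^{-d}dy\le C\ell$, and $(\sigma+t)^{-d}\le2t^{-p}$ for $0<t\le2$. Define
$$\iota(z)=\int\frac{u_{zy}\,g_{zy}}{|z-y|^p}\,dy,\qquad\text{so that}\quad\int\iota\,dz=I.$$
Combining these estimates gives
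$$m_2\le a+C\sqrt\chi\;\iota/q,\qquad a:=C\ell\sqrt{\chi\bar s}\in[\Lambda^{-4},1].\tag{22}$$

The function $\Theta$ is increasing on $(0,\sqrt2\,]$ and satisfies $\Theta(m)\le Cm$. If $m\le a+a'$ with $a'\ge0$, it follows that $\Theta(m)\le4\Theta(a)+Ca'$, by considering the cases $a'\le a$ and $a'>a$. Apply (8) to $\rho'$ and use (20)–(22). We obtain
$$\tfrac12I\le C\Lambda^{-3}+C\chi\bar s\,\ell^4+C\sqrt\chi\,I.$$
For large $T$ the last term can be absorbed, so
$$I\le C\Lambda^{-3}+C\chi\bar s\,\ell^4.\tag{23}$$

**Step 4: Conclusion.** If $\bar s\le16\chi$, then Lemma 7(b) and (23) give $\mathcal L(\rho)\le C\Lambda^{-3}+C\chi^2\ell^4$.

Otherwise, choose $\lambda\in\mathcal A$ with $s(\lambda)\ge\bar s/2$, and put $r=1-8\chi/\bar s\ge\frac12$. For $|\mu|\le r$ we have
$$\psi(\lambda,\mu)\ge s(\lambda)s(\mu)/4\ge\chi.$$
Lemma 7(c), (19) and (23) then give
$$\mathcal L(\rho)\le C(\chi/\bar s)\,I+C\Lambda^{-3}\le C\chi^2\ell^4+C\Lambda^{-3}.$$
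In both cases, $\mathcal L(\rho)\le C\ell^8/\Lambda^2$. ∎

## E Proof of Theorem 2

By (A1), (A2) and (10), both $\mathcal L(\rho_0)$ and $V(\rho_0)$ are at most $C$. Proposition 1 gives $\int_0^\infty D(\rho_t)\,dt\le C$.

Integrate (7) over $[0,T]$, and use $V\ge0$ and the Cauchy–Schwarz inequality. This gives
$$\int_0^T\big(A(\rho_t)+\sqrt T\,D(\rho_t)\big)\,dt\le C\sqrt T.$$
Thus (9) holds at some time $t\le T$, with $B=C$.

For large $T$, every $Q\in\mathcal Q_T$ lies in $\{s\ge\sigma_T/2\}$. By incompressibility,
$$\rho_t(Q)\le4B_0\sigma_T^{-2}|Q|\le\sigma_T^{-3}|Q|.$$
Hence $\rho_t$ is $T$-spread. Proposition 6 and monotonicity give $\mathcal L(\rho_T)\le\mathcal L(\rho_t)\le C\varepsilon(T)$. For bounded $T$, the claim follows from $\mathcal L(\rho_T)\le\mathcal L(\rho_0)$. ∎

## F Proof of Theorem 3

Here constants depend only on $d$ and $s_0$. Write $q_\tau=q_{\rho_\tau}$ and $z_1+iz_2=\varrho e^{i\theta}$. For an integer $j\ge1$, put
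$$Y=\varrho\cos(j\theta),\qquad f=-\log q_0+Y/j.$$
The function $Y$ is $j$-Lipschitz, so $f$ is $(L_0+1)$-Lipschitz. Also $|Y|\le1$ and $\int Y^2dz=1/p$.

Integration in $\theta$ shows that $Y$ is orthogonal to all polynomials of degree less than $j$. Let $H$ be its Poisson integral. By (13) and interior gradient estimates,
$$|H|+|\nabla H|\le Ce^{-cj}\qquad\text{on }\Omega_1=\{s\ge s_0/2\}.$$

With $Z=\int q_0e^{-Y/j}dz$, we have
$$\mathcal L(\rho)=\mathrm{KL}(q_\rho\|q_0)+\frac1j\int H\,d\rho+\log Z.\tag{24}$$
As long as $\rho_\tau$ is supported in $\Omega_1$, monotonicity of $\mathcal L$ and (24) give $\mathrm{KL}(q_\tau\|q_0)\le Ce^{-cj}$. Both densities are bounded below by (10). Pinsker's inequality therefore gives $\|\log(q_\tau/q_0)\|_1\le Ce^{-cj/2}$.

Since $g_{\rho_\tau}=\log(q_\tau/q_0)+Y/j+\log Z$, (12) shows that every component moves at speed at most $Ce^{-cj/2}$. Choose $j=\lceil C_1\log t\rceil$ with $C_1$ large. Then no component leaves $\Omega_1$ before time $t$. By (24),
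$$\mathcal L(\rho_t)\ge\log Z-Ce^{-cj}.$$
Finally, $e^{-x}\ge1-x+x^2/3$ for $|x|\le1$. Hence $Z\ge1-Ce^{-cj}+c/j^2$. For $C_1$ large enough, we obtain $\mathcal L(\rho_t)\ge c/j^2$. ∎

## G Proof of Theorem 4

Let $\mathcal H$ be the set of functions $h_\rho$, where $\rho$ ranges over equally weighted measures on $K$ points of $\Omega$. We first prove a bound that is uniform in the positions of those points.

**Lemma 10.** *Every $h\in\mathcal H$ satisfies $s|\nabla h|+s^2\|\nabla^2h\|\le G:=C\log(2K)$ throughout $\Omega$.*

*Proof.* Let $\mu_1,\dots,\mu_K$ be the points, and fix $\lambda\in\Omega$. Draw $z$ from $k_\lambda$, and put
$$a_i=|\lambda-\mu_i|+s(\lambda),\qquad X_i=\log(|z-\mu_i|/a_i).$$
Since $e^{X_i}\le1+|z-\lambda|/s(\lambda)$, (11) gives $\mathbb P(X_i>v)\le Ce^{-v}$ for $v\ge0$.

Suppose next that $|z-\mu_i|\le ta_i$ with $t\le\frac14$. Add the inequalities $|z-\lambda|\ge|\lambda-\mu_i|-ta_i$ and $2|z-\lambda|\ge s(\lambda)$. This gives $|z-\lambda|\ge a_i/4$, and hence $k_\lambda(z)\le Ca_i^{-d}$. The event therefore has probability at most $Ct^d$.

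Thus $\mathbb P(|X_i|>v)\le Ce^{-v}$, and a union bound gives $\mathbb E\max_i|X_i|\le C\log(2K)$. The function $\log q(z)$ differs from the constant $\log\big(K^{-1}\sum_is(\mu_i)a_i^{-p}\big)$ by at most $p\max_i|X_i|$. Since $\log\pi$ is bounded, (12) completes the proof. ∎

*Proof of Theorem 4.* Constants may now depend on $\beta$, and $K$ is sufficiently large. Put
$$\gamma=\frac{\min\{\beta,1-\beta\}}{12p},\qquad T_1=K^\gamma,\qquad N=\lfloor T_1/\eta\rfloor.$$
Then $\eta G^2T_1^2\to0$ as $K\to\infty$. We write $\mathcal L_n,D_n,A_n,V_n$ for the values at $\hat\rho_n$. Both $\mathcal L_0$ and $V_0$ are at most $C$.

**Step 1: One update.** For $h\in\mathcal H$, let $F_h=\mathrm{id}-\eta s^2\nabla h$. By Lemma 10, it moves $\lambda$ by at most $\eta Gs(\lambda)$. Hence $s\ge s(\lambda)/2$ on the segment from $\lambda$ to $F_h(\lambda)$, and $F_h$ maps $\Omega$ into itself. Direct calculation gives
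$$\frac{s(F_h(\lambda))}{s(\lambda)}=1+2\eta s\,\lambda\cdot\nabla h+O(\eta^2G^2).\tag{25}$$

The field $s^2\nabla h$ is $4G$-Lipschitz on $\Omega$, so $F_h$ is injective. Since $h$ is harmonic, the divergence of this field is $-4s\,\lambda\cdot\nabla h$. Therefore
$$\log\det\nabla F_h=4\eta s\,\lambda\cdot\nabla h+O(\eta^2G^2).$$
Comparing with (25), we find that the first-order terms cancel in the Jacobian relative to $\nu$. Thus
$$(F_h)_\#\nu\le e^{C\eta^2G^2}\nu.\tag{26}$$

**Step 2: Descent.** We have the identity
$$\mathcal L_{n+1}-\mathcal L_n=\int h_{\hat\rho_n}\,d(\hat\rho_{n+1}-\hat\rho_n)+\mathrm{KL}(q_{\hat\rho_{n+1}}\|q_{\hat\rho_n}).$$
By Taylor's theorem and Lemma 10, the first term is at most $-\eta D_n+C\eta^2GD_n$.

For a single update $\lambda\mapsto\lambda'$, (10) gives $|k_{\lambda'}/k_\lambda-1|\le C|\lambda'-\lambda|/s(\lambda)$. Hence $\mathrm{KL}(k_{\lambda'}\|k_\lambda)\le C|\lambda'-\lambda|^2/s(\lambda)^2$. By joint convexity of KL, the second term is at most $C\eta^2D_n$. Consequently, for all $n$,
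$$\mathcal L_{n+1}\le\mathcal L_n-\frac\eta2D_n,\qquad\text{and so}\qquad\eta\sum_{n\ge0}D_n\le C.\tag{27}$$

**Step 3: The second Lyapunov functional.** From (25) and the Lipschitz bound on $\Phi$,
$$V_{n+1}-V_n\le-2\eta A_n+C\eta\sqrt{D_n}+C\eta^2G^2V_n.\tag{28}$$
Proposition 5 gives $A_n\ge-C$. By (27) and the discrete Gronwall inequality, $V_n\le CT_1$ for $n\le N$. The last terms in (28) therefore sum to at most $C\eta G^2T_1^2\le C$.

For $1\le T\le T_1$, sum (28) over $n<\lfloor T/\eta\rfloor$ and use (27). This gives
$$\eta\sum_{n<\lfloor T/\eta\rfloor}\big(A_n+\sqrt T\,D_n\big)\le C\sqrt T.$$
We have proved that
$$\text{some }n<\lfloor T/\eta\rfloor\text{ satisfies (9) with }B=C.\tag{29}$$

Call a particle *exceptional* if $s(\lambda_{i,n})<\xi:=T_1^{-4}$ for some $n\le N$. By (25), one update changes $1/s$ by at most $C\eta G/s$. Therefore
$$\frac1K\sum_i\max_{n\le N}\frac1{s(\lambda_{i,n})}\le C+C\eta G\sum_{n<N}V_n\le CGT_1^2.$$
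The fraction of exceptional particles is at most $CGT_1^{-2}\le1/T_1$.

**Step 4: A finite set of fields.** Put $\delta=e^{-T_1^2}$. For $h\in\mathcal H$, each $\partial_ih$ is harmonic and bounded by $2G/\xi$ on the ball $\{s\ge\xi/2\}$. Apply (13) on that ball and truncate the expansion at degree $\lceil CT_1^6\rceil$. This approximates $\nabla h$ within $\delta/4$ on $\{s\ge\xi\}$.

The truncations lie in a space of dimension at most $CT_1^{6p}$. On $\{s\ge\xi\}$, they have supremum norm at most $CG/\xi$. The volume bound for covering a finite-dimensional ball gives a deterministic set $\mathcal N\subset\mathcal H$ with
$$\log|\mathcal N|\le CT_1^{6p+2}$$
and the following property. For every $h\in\mathcal H$, some $h'\in\mathcal N$ satisfies $|\nabla h-\nabla h'|\le\delta$ on $\{s\ge\xi\}$.

**Step 5: Independent comparison particles.** Fix a sequence $(h^0,\dots,h^{N-1})\in\mathcal N^N$. Define
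$$\lambda'_{i,0}=\lambda_{i,0},\qquad\lambda'_{i,n+1}=F_{h^n}(\lambda'_{i,n}).$$
These particles are independent. By (26), each has law at most $2B_0\nu$ at every step $n\le N$.

Let $T_0$ be a large constant, independent of $K$, and let $T\in[T_0,T_1]$ be an integer. For $Q\in\mathcal Q_T$, let $Q^+$ be the closed concentric cube with three times the side length. Then $Q^+\subset\{s\ge\sigma_T/2\}$, so
$$\mathbb P(\lambda'_{i,n}\in Q^+)\le C\sigma_T^{-2}|Q|\le\tfrac12\sigma_T^{-3}|Q|.$$
Since $|Q|\ge T_1^{-p}$, Hoeffding's inequality shows that
$$\frac1K\#\{i:\lambda'_{i,n}\in Q^+\}\le\sigma_T^{-3}|Q|\tag{30}$$
fails with probability at most $\exp(-\frac12K^{1-2p\gamma})$.

The logarithm of the number of choices of the sequence, $n$, $T$ and $Q$ is at most $CK^{\beta+(6p+3)\gamma}$. Our choice of $\gamma$ ensures that
$$\beta+(6p+3)\gamma<1-2p\gamma,\qquad2p\gamma\le\tfrac1{12}.$$
A union bound shows that (30) holds for all these choices with probability at least $1-e^{-\sqrt K}$. We work on this event.

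**Step 6: Conclusion.** For each $n<N$, choose $h^n\in\mathcal N$ that approximates the actual $h_{\hat\rho_n}$ as in Step 4. This choice is random, which is allowed because (30) holds for every sequence.

For a nonexceptional particle, the distance $e_n=|\lambda_{i,n}-\lambda'_{i,n}|$ satisfies
$$e_{n+1}\le(1+4\eta G)\,e_n+\eta\delta,\qquad e_0=0.$$
Hence $e_n\le T_1\delta e^{4GT_1}\le1/T_1$ for $n\le N$. In particular, $\lambda_{i,n}\in Q$ implies $\lambda'_{i,n}\in Q^+$.

Take $\tilde\rho$ to be the part of $\hat\rho_n$ formed by the nonexceptional particles. By Step 3 and (30), $\hat\rho_n$ is $T$-spread for every $n\le N$ and every integer $T\in[T_0,T_1]$.

Now fix any $n\ge16/\eta$. Put $\tau=\min\{K,\eta n\}$ and $T=\lfloor\min\{T_1,\eta n\}\rfloor$, so that $\lfloor\tau^\gamma\rfloor\le T\le\tau$. If $T<T_0$, then $\tau$ is bounded, and $\mathcal L_n\le\mathcal L_0$ is enough. Otherwise, (29) provides an earlier iterate to which Proposition 6 applies. By (27),
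$$\mathcal L_n\le C\varepsilon(T)\le C\varepsilon(\tau).\qquad∎$$
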